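# Enhanced Gaussian Initialization Beyond the First Step: Constant Gradients under Parameter Freezing in Large-Scale VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization with variance of order $1/L$ is a standard defence against barren plateaus in an $L$-layer variational quantum eigensolver (VQE). The theorem behind the TITAN parameter-freezing framework bounds each mean squared partial derivative below by $\Omega(1/L)$. This guarantee has two gaps: (i) it decays with depth, and (ii) it concerns only the initial point, although it is used to justify whole training trajectories. We address both, for the same circuit and initialization. For lattice Hamiltonians on $N$ qubits, we first improve the bound to the optimal order $\Theta(1)$. Our main theorem then holds, with high probability, at every point of a region that contains any fixed number of training steps. Wherever the energy variance is extensive, a constant fraction of the qubits have almost all their partial derivatives bounded below by a constant. Conversely, a small variance density forces a small average derivative. Moreover, every local minimum in the region has energy within $\varepsilon N$ of the ground energy. The required depth is independent of $N$, and the conclusions survive adaptive freezing of any fixed fraction, less than one, of each qubit's parameters.

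## 1 Introduction

VQE estimates a ground-state energy by minimizing the energy of a parameterized quantum state. Two obstacles limit it at scale: (i) *barren plateaus* (BPs), on which gradients are exponentially small [2], and (ii) *traps*, that is, local minima far above the ground energy [3]. Drawing the initial angles from a narrow Gaussian addresses the first obstacle [4].

Peng et al. [1] rely on this remedy in TITAN, which records training trajectories and learns which parameters can be frozen. Their Enhanced Gaussian Initialization theorem adds a random layer of single-qubit gates and states that $\mathbb E[(\partial f)^2]=\Omega(1/L)$ for local Hamiltonians. After one update, however, the parameters are no longer independent Gaussians, and the theorem no longer applies. This leaves a question: does the initial randomness still protect the gradient once an optimizer has moved some parameters and frozen others?

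We show that it does. On the natural time scale, training moves each angle by $O(1/L)$, whereas the initial angles have size $1/\sqrt L$. Both have an effect of order one on each qubit, but the first is too small to smooth out the second. The surviving roughness prevents the gradient from being small at most layers unless the state is locally close to an eigenstate.

Our first contribution is the optimal bound at initialization (Theorem 1). The second and main one is a bound that holds uniformly over the training region and also excludes traps there (Theorem 2). The third applies it to the masked updates of TITAN (Corollary 3).

## 2 Background and Related Works

**Quantum Computing** A Pauli string is a tensor product of $I,X,Y,Z$. Its support is the set of qubits on which it is not $I$, and its weight is the size of the support. We write $X_S=\prod_{y\in S}X_y$, and likewise $Z_S$. Rotations are $R_\sigma(\theta)=e^{-\mathrm i\theta\sigma/2}$, and $\|A\|$ is the operator norm. The qubits are the vertices of a graph $G$, with distance $d$, balls $B(x,r)$ and neighbourhoods $\partial x$.

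**Variational Quantum Eigensolver (VQE)** We study the hardware-efficient ansatz
$$
U(\theta)=M\prod_{l=L}^{1}\Big(\mathrm{CZ}_l\bigotimes_x R_Y(\theta_{2l,x})R_X(\theta_{2l-1,x})\Big),\qquad f(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle. \tag{1}
$$
Here $\mathrm{CZ}_l$ is a product of CZ gates on edges of $G$, and $M=\bigotimes_xU_x$ is not trained. Each qubit carries $m=2L$ parameters. The initial point $\theta^0$ has independent $\mathcal N(0,\gamma^2)$ entries. We write $E_0$ for the ground energy and $\operatorname{Var}_\theta(H)$ for the quantum variance of $H$ in the state $U(\theta)|0\rangle$.

The statement in [1] prints $R_Y$ in both sublayers. Two consecutive $R_Y$ gates merge, so we read one of them as $R_X$, as in [4, 6]. The lower bound of Theorem 1 holds under either reading.

The *lattice setting* consists of the following assumptions:

- $G$ is connected, $N\ge2$, and $|B(x,r)|\le c_G(1+r)^D$ for all $x,r$.
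- Every $\mathrm{CZ}_l$ uses all edges of $G$.
- $H=\sum_xH_x$, with $H_x$ Hermitian, supported in $B(x,r_H)$, and $\|H_x\|\le1$.
- $\gamma^2=\tau/L$ for a fixed $\tau>0$.

This includes chains, rings and grids of any fixed dimension. Constants may depend on $c_G,D,r_H,\tau$, but never on $N$ or $L$.

**Related works** Earlier results fall into three groups.

*(i) Initialization.* Inverse-polynomial average bounds were proved for Gaussian [4] and narrow uniform [5] angles. Observable-dependent Gaussian mixtures give a constant lower bound on the mean squared norm of the whole gradient [6]. Park, Kang and Huh [7] obtain a constant partial derivative when all angles are $O(1/(NL))$, provided that it is already constant at $\theta=0$. Mhiri et al. [8] derive loss-variance bounds on patches from curvature, and curvature also drives our Theorem 1. Many further initializations are constructed in [9]. Theorem 2 differs from these results in combining a pointwise bound, a region that does not shrink with $N$, and no hypothesis on derivatives.

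*(ii) Local minima.* Shallow circuits can have many traps [3]. Overparameterization theory [10, 11] removes them using a number of parameters that is in general exponential in $N$. The absence of poor minima for sequential circuits is studied in [12].

*(iii) Rough controls.* The closest idea is due to Gassiat and Suciu [13]. They show that a rough initial control keeps gradient flow away from singular controls in finite-dimensional bracket-generating systems. The underlying mechanism is Norris's lemma in pathwise form [14]. We need a discrete many-body version whose constants are independent of the dimension $2^N$. For this we prove a pathwise Lieb–Robinson bound by adapting Davie's method for rough differential equations [15]. Probabilistic bounds for Brownian Hamiltonians appear in [16].

## 3 Gradients at Initialization and along Training

### 3.1 The Optimal Bound at Initialization

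Write $H=\sum_Qh_QQ$ in the Pauli basis. Call a nonzero term *maximal* if its support is not strictly contained in that of another nonzero term. Let $w_x$ be the sum of $h_Q^2$ over the maximal terms acting on $x$. It is positive whenever $H$ acts on $x$.

**Theorem 1 (Depth-Independent Gradients).** *Let all terms of $H$ have weight at most $k$. Let the $U_y$ be independent of each other and of $\theta^0$. Suppose the Bloch vector of each $U_y|0\rangle$ has covariance matrix at least $\nu I$. Then, for every graph $G$, all layers $\mathrm{CZ}_l$, and all $L,\gamma,j,x$,*
$$
\mathbb E\big[(\partial_{j,x}f(\theta^0))^2\big]\ \ge\ \nu^k w_x\,\gamma^2e^{-2kL\gamma^2}\Big(1+(L-1)e^{-2|\partial x|L\gamma^2}\Big). \tag{2}
$$
*In the lattice setting, the left side is also bounded above by a constant.*

Read as Clifford gates, the six unitaries of [1] produce the Bloch vector $e_z$ with probability $1/3$, and each of $\pm e_x,\pm e_y$ with probability $1/6$. Hence $\nu=2/9$. If their angles are instead read in the half-angle convention, the Bloch vectors are still not coplanar, so $\nu>0$.

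For $\gamma^2=\tau/L$, the first term in the bracket recovers the order $1/L$ of [1]. At bounded degree the second term gains a factor of order $L$, and the upper bound shows that this is optimal. The lower bound is proved in Appendix A and the upper bound in Appendix D.

### 3.2 A Uniform Bound on the Training Region

Define the displacement of qubit $x$ and the *training region* by
$$
R_x(\theta)=L\max_j|\theta_{j,x}-\theta^0_{j,x}|,\qquad 
\mathcal R(R)=\Big\{\theta:\ \frac1N\sum_xR_x(\theta)^p\le R^p\Big\},\qquad p=20(D+1).
$$
This region contains the cube $\|\theta-\theta^0\|_\infty\le R/L$, and it lets a few qubits move much further.

Given $c>0$ and $\delta\in(0,1/2)$, we say that at a point $\theta$ a qubit $x$ is

- *active* if $|\partial_{j,x}f(\theta)|\ge c$ for all but at most $\delta m$ indices $j$;
- *unstable* if, for every set of at least $2\delta m$ of its parameters, the Hessian restricted to that set has an eigenvalue at most $-cL$.

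**Theorem 2 (Persistent Trainability).** *Assume the lattice setting. For all $\varepsilon,R>0$ and $\delta\in(0,1/2)$ there are $c_0,c,C,L_0>0$ with the following property. If $L\ge L_0$, then with probability at least $1-C/N$ over $\theta^0$, these statements hold simultaneously for all $H$, all $M$ and all $\theta\in\mathcal R(R)$.*

*(a) If $\operatorname{Var}_\theta(H)\ge\varepsilon N$, then at least $c_0N$ qubits are active.*

*(b) Conversely, with $C_R$ independent of $\varepsilon$ and $\delta$,*
$$
\frac1{mN}\sum_{j,x}|\partial_{j,x}f(\theta)|\le C_R\sqrt{\frac{\operatorname{Var}_\theta(H)}N},\qquad \|\nabla f(\theta)\|_2^2\le C_RNL .
$$

*(c) If $f(\theta)\ge E_0+\varepsilon N$, then at least $c_0N$ qubits are active or unstable. In particular, every local minimum of $f$ lying in $\mathcal R(R)$ has energy below $E_0+\varepsilon N$.*

By (a) and (b), $\|\nabla f\|_2^2=\Theta(NL)$ at every point of the region with extensive variance. For comparison, summing the bound of [1] over all parameters gives $\Omega(N)$, in expectation and at the initial point only.

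Some condition on the state is needed, since the gradient vanishes at eigenstates, and (b) shows that the variance density is the right one. The Gaussian noise is needed too. On a chain, take $M=I$, $L$ even and $H=\sum_yX_yX_{y+1}$. At $\theta=0$ the gradient is zero and the variance is $N-1$.

The proof has three stages. Appendix B shows that the circuit remains quasi-local, although the absolute values of the angles on one qubit add up to order $\sqrt L$. Appendix C shows that roughness makes almost every layer sensitive to every local change of the state. Appendix D relates such changes to the variance and the energy.

### 3.3 Trajectories with Frozen Parameters

TITAN generates its data with the update
$$
\theta^{t+1}=\theta^t-\eta_t\,\mathbf m_t\odot\big(\nabla f(\theta^t)+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\gamma^2I). \tag{3}
$$
We allow the binary masks $\mathbf m_t$ to be chosen by any adaptive rule, and the noise may be omitted. We take learning rates of order $1/L$. When $\|\nabla f\|_2^2=\Theta(NL)$, this is the scale at which the first-order energy change of one step is extensive.

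**Corollary 3.** *Assume the lattice setting. Fix $T,\eta,\varepsilon>0$ and $\delta\in(0,1/2)$. Suppose that $0\le\eta_t\le\eta/L$ and that each mask keeps at least $2\delta m$ parameters on every qubit. There are $c,C,L_0>0$ such that for $L\ge L_0$, with probability at least $1-\delta-C/N$, the following hold for all $t\le T$.*

1. *If $\operatorname{Var}_{\theta^t}(H)\ge\varepsilon N$, then $\|\mathbf m_t\odot\nabla f(\theta^t)\|_2^2\ge cNL$.*
2. *If $f(\theta^t)\ge E_0+\varepsilon N$, then either the same bound holds, or the Hessian in the unfrozen parameters has an eigenvalue at most $-cL$.*

The same conclusions hold for any optimizer whose steps are at most $\eta/L$ in each coordinate, since its first $T$ iterates lie in $\mathcal R(\eta T)$.

## 4 Benchmark Hamiltonians

**Heisenberg chain** Let $H=\sum_y(aX_yX_{y+1}+bY_yY_{y+1}+cZ_yZ_{y+1})$, with nearest-neighbour CZ gates and $\nu=2/9$. For every parameter and all $N\ge2$, $L\ge1$, Theorem 1 gives
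$$
\mathbb E[(\partial_{j,x}f)^2]\ge\tfrac4{81}(a^2+b^2+c^2)\,\tau e^{-8\tau}.
$$

**Transverse-field Ising chain** The same bound holds with the squared Ising coupling in place of $a^2+b^2+c^2$. After normalization, both models also satisfy Theorem 2 and Corollary 3. The molecular benchmarks of [1] are not geometrically local and lie outside those two results.

## 5 Conclusion

For lattice Hamiltonians, enhanced Gaussian initialization gives partial derivatives of constant size. Throughout the training region, flat points have small variance density, and local minima have nearly optimal energy density.

The results have limits. Theorem 2 is asymptotic: its proof gives very small $c$ and very large $C$ and $L_0$, and these deteriorate as $R$ grows. We therefore do not prove that gradient descent converges to the ground state, since a trajectory may leave every fixed region while slowing down. Useful rates in $R$ and an extension to molecular Hamiltonians remain open.

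## Appendix A. The Lower Bound in Theorem 1

**Notation** As in [7], commute the CZ gates past the rotations. This gives $U=M\Omega V_m\cdots V_1$, where $\Omega=\prod_l\mathrm{CZ}_l$ and $V_j=\prod_xe^{-\mathrm i\theta_{j,x}P_{j,x}/2}$. The *generator* $P_{j,x}$, with *site* $x$, is $X_x$ (for odd $j$) or $Y_x$ (for even $j$) times $Z_S$ for some $S\subseteq\partial x$. Generators with the same $j$ commute.

Put $\mathcal D_A=\frac{\mathrm i}2[A,\cdot]$. For Pauli strings, $\mathcal D_PQ$ is $0$ if they commute and $\mathrm iPQ$ otherwise. Define
$$
\mathcal L_j=\sum_x\theta_{j,x}\mathcal D_{P_{j,x}},\qquad \alpha_{st}=e^{\mathcal L_{s+1}}\cdots e^{\mathcal L_t},\qquad A(t)=\alpha_{0t}A,\qquad \hat P_{j,x}=P_{j,x}(j).
$$
Each $\alpha_{st}$ is conjugation by a unitary. Let $H'=(M\Omega)^\dagger HM\Omega$, $\tilde H=\alpha_{0m}H'$ and $\langle A\rangle=\langle0|A|0\rangle$. Then $f=\langle\tilde H\rangle$, and
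$$
\partial_{j,x}f=\langle\mathcal D_{\hat P_{j,x}}\tilde H\rangle,\qquad 
\partial_{i,x}\partial_{j,x}f=\langle\mathcal D_{\hat P_{i,x}}\mathcal D_{\hat P_{j,x}}\tilde H\rangle\quad(i\le j). \tag{4}
$$

**Proof of (2).** Condition on $M$. Bessel's inequality for the orthonormal variables $\theta_{i,x}/\gamma$, followed by Gaussian integration by parts, gives
$$
\mathbb E_\theta(\partial_{j,x}f)^2\ge\gamma^2\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\big(\mathbb E_\theta\,\partial_{i,x}\partial_{j,x}f\big)^2. \tag{5}
$$
For $i\le j$, the second derivative is $\langle\alpha_{0i}\mathcal D_{P_{i,x}}\alpha_{ij}\mathcal D_{P_{j,x}}\alpha_{jm}H'\rangle$. The case $i>j$ is symmetric. The average of $e^{\theta\mathcal D_P}$ fixes a string that commutes with $P$, and multiplies any other string by $e^{-\gamma^2/2}$.

Since $i\equiv j$, the product $P_{i,x}P_{j,x}$ is a string of $Z$'s. Thus only the terms $Z_S$ of $H'$ with $x\in S$ contribute. Each contributes $-\lambda_{S,i}$ times its coefficient, where $\lambda_{S,i}$ is the product of the damping factors.

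All intermediate strings are supported in $S\cup\partial x$ and have letters $X,Y$ only at $x$. So at most $k+|\partial x|$ generators per sublayer anticommute with them, and $\lambda_{S,i}\ge e^{-(k+|\partial x|)L\gamma^2}$. For $i=j$ the string remains $Z_S$, so $\lambda_{S,j}\ge e^{-kL\gamma^2}$.

Let $z_y^\sigma=\langle0|U_y^\dagger\sigma U_y|0\rangle$. Conjugation by $\Omega$ fixes $Z_S$, so
$$
\mathbb E_\theta\,\partial_{i,x}\partial_{j,x}f=-\sum_{S\ni x}\lambda_{S,i}\sum_{\operatorname{supp}Q=S}h_Q\prod_{y\in S}z_y^{Q_y}.
$$
Expand in the centred variables $z_y-\mathbb Ez_y$. Parts involving different sets of sites are orthogonal. For a maximal support $S$, the part involving exactly $S$ comes only from terms supported on $S$. A tensor product of $|S|$ covariance matrices is at least $\nu^{|S|}I\ge\nu^kI$. This part therefore has second moment at least $\lambda_{S,i}^2\nu^k\sum_{\operatorname{supp}Q=S}h_Q^2$. Summing over maximal $S$ and the $L$ indices in (5) proves (2). ∎

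## Appendix B. Locality of the Circuit

From now on we assume the lattice setting. Then $P_{j,x}$ cycles through $X_x$, $Y_x$, $X_xZ_{\partial x}$, $Y_xZ_{\partial x}$. Also $H'=\sum_xH'_x$, with $H'_x$ supported in $B(x,r_H+1)$. Put $a=D+1$, so that $\sum_y(1+d(x,y))^{-a}\le C$.

For a generator $P$ with site $x$, let $\theta_j^P=\theta_{j,x}$ if $P_{j,x}=P$, and $\theta_j^P=0$ otherwise. Set $\ell_{st}=(t-s)/m$ and
$$
W^P_{st}=\sum_{s<j\le t}\theta_j^P,\qquad 
\mathbb W^{PP'}_{st}=\sum_{s<i<j\le t}\theta_i^P\theta_j^{P'}+\frac12\sum_{s<j\le t}\theta_j^P\theta_j^{P'}.
$$
For $s\le u\le t$ these satisfy
$$
\mathbb W^{PP'}_{st}=\mathbb W^{PP'}_{su}+\mathbb W^{PP'}_{ut}+W^P_{su}W^{P'}_{ut},\qquad \mathbb W^{PP'}_{st}+\mathbb W^{P'P}_{st}=W_{st}^PW_{st}^{P'}. \tag{6}
$$
Call $\theta$ *$K$-regular on $\Lambda$* if $|W^P_{st}|\le K\ell_{st}^{2/5}$ and $|\mathbb W^{PP'}_{st}|\le K^2\ell_{st}^{4/5}$ for all $s<t$ and all generators with sites in $\Lambda$.

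### B.1 A pathwise Lieb–Robinson bound

**Lemma 4.** *Let $\theta,\theta'$ be $K$-regular on the whole graph, with $K\ge1$.*

*(i) If they agree on $B(x,r)$, then every single-qubit Pauli $\sigma_x$ satisfies*
$$\|\alpha_{st}\sigma_x-\alpha'_{st}\sigma_x\|\le e^{CK^{5/2}}2^{-r}.$$
*The same holds for the inverse maps.*

*(ii) Every Pauli string $Q$ satisfies $\|\alpha_{st}Q-Q-\sum_PW^P_{st}\mathcal D_PQ\|\le C_QK^2\ell_{st}^{4/5}$, where $C_Q$ depends on $Q$ only through its weight.*

*Proof.* Let $\omega_{st}=K\ell_{st}^{2/5}$ and
$$E_{st}=1+\sum_PW_{st}^P\mathcal D_P+\sum_{P,P'}\mathbb W_{st}^{PP'}\mathcal D_P\mathcal D_{P'}.$$

*Setup on a short interval.* Take $s_0<t_0$ with $\omega_{s_0t_0}\le\omega_0$, where $\omega_0\le1$ is a constant chosen below. Suppose that unitary conjugations $\varphi,\varphi'$ satisfy, for some $\lambda\ge1$,
$$\|\varphi\sigma_y-\varphi'\sigma_y\|\le w(y):=\lambda2^{d(x,y)-r}\quad\text{for all }\sigma_y.$$
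On pairs of operators use the submultiplicative norms
$$|(A,A')|_y=\max(\|A\|,\|A'\|)+\|A-A'\|/w(y).$$
At neighbouring sites these norms differ by a factor of at most two. Identify $Q$ with $(Q,Q)$, and let the following maps act componentwise:
$$\Phi_t=(\varphi\alpha_{s_0t},\varphi'\alpha'_{s_0t}),\qquad \mathbf E_{st}=(E_{st},E'_{st}),\qquad\rho_{st}=\Phi_t-\Phi_s\mathbf E_{st}.$$
We claim that for $s_0\le s<t\le t_0$ and all $\sigma_y$:

- (I) $|\rho_{st}\sigma_y|_y\le C_1\omega_{st}^3$.
- (II) The components of $\Phi_t\sigma_y$ differ in norm by at most $2w(y)$.

Statement (II) holds at $s_0$. We use induction on $t$ and, for fixed $t$, on $t-s$.

Write $\omega=\omega_{st}$. Say that an expression has *order $n$* if it is a sum of $O(1)$ Pauli strings in $B(y,8)$, with coefficients $O(\omega^n)$ given in both components by the same function of the angles in $B(y,8)$. The two coefficients agree unless $d(x,y)>r-8$, in which case $w(y)\ge2^{-8}$. Hence, whenever (II) holds at time $u$,
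$$|\Phi_uF|_y\le C\omega^n\quad\text{for every expression $F$ of order }n. \tag{7}$$

*The induction.* If $t=s+1$, the rotations commute and only those meeting $y$ matter. Their angles are at most $\omega$, and $E_{st}=1+\mathcal L_t+\mathcal L_t^2/2$. So the Taylor remainder has order 3, and (7) gives (I).

Otherwise choose $u$ with $u-s,\,t-u\le\frac23(t-s)$. Then $\omega_{su}^3+\omega_{ut}^3\le(2/3)^{1/5}\omega^3$, and
$$
\rho_{st}\sigma_y=\rho_{su}\sigma_y+\rho_{ut}\sigma_y+\rho_{su}(\mathbf E_{ut}-1)\sigma_y+\Phi_s(\mathbf E_{su}\mathbf E_{ut}-\mathbf E_{st})\sigma_y .
$$
By the first identity in (6), the last term is $\Phi_s$ applied to an expression of order 3. The expression $(\mathbf E_{ut}-1)\sigma_y$ has order 1, and its strings lie in $B(y,4)$. For such a string $Q=\prod_z\sigma_z$,
$$
\rho_{su}Q=\Big[\prod_z\Phi_u\sigma_z-\prod_z\Phi_s\mathbf E_{su}\sigma_z\Big]+\Phi_s\Big[\prod_z\mathbf E_{su}\sigma_z-\mathbf E_{su}Q\Big]. \tag{8}
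$$
Telescoping bounds the first bracket by $CC_1\omega^3$. The second has order 3, by the Leibniz rule and the second identity in (6). Altogether,
$$|\rho_{st}\sigma_y|_y\le\big[(2/3)^{1/5}C_1+C\omega_0(C_1+1)+C\big]\omega^3,$$
with $C$ independent of $C_1$ and $\omega_0$. Choosing $C_1$ large and then $\omega_0$ small proves (I). For small $\omega_0$ we also obtain $|\Phi_t\sigma_y-\Phi_{s_0}\sigma_y|_y\le C\omega_0+C_1\omega_0^3\le1$, which proves (II).

*Long intervals.* Any interval splits into $O(K^{5/2})$ pieces, each of which has $\omega\le\omega_0$ or is a single step. A piece of the first kind doubles $\lambda$. A single step multiplies $\lambda$ by a constant, by (7) with $n=0$. Starting from $\varphi=\varphi'=\mathrm{id}$ and $\lambda=1$ proves (i). Inversion reverses the sublayers and negates the angles. This sends $W^P$ to $-W^P$ and $\mathbb W^{PP'}$ to $\mathbb W^{P'P}$, so the same proof applies.

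For $\omega_{st}\le\omega_0$, (ii) follows from (I) and the decomposition (8) with $\theta'=\theta$. For $\omega_{st}>\omega_0$, its left side is at most $2+C_Q\omega_{st}=O(\omega_{st}^2)$. ∎

### B.2 Regularity throughout the training region

Let $K_x^0$ be the least $K\ge1$ such that $\theta^0$ is $K(1+r)^{1/5}$-regular on $B(x,r)$ for every $r$. For a point $\theta$, define
$$
K_x=K_x^0+2\max_y\frac{R_y(\theta)}{(1+d(x,y))^{1/5}},\qquad J_x=\sum_y\frac{K_y^{5a}}{(1+d(x,y))^a}.
$$
In particular $K_x^{5a}\le J_x$.

**Lemma 5.** *The array $\theta$ is $K_x(1+r)^{1/5}$-regular on $B(x,r)$. For every $q\ge1$, $\mathbb E(K_x^0)^q\le C_q$. With probability at least $1-C/N$,*
$$\sum_xJ_x^4\le C(1+R^p)N\quad\text{for all }\theta\in\mathcal R(R). \tag{9}$$

*Proof.* Suppose $\theta^0$ is $K$-regular on $\Lambda$ and $R_y\le R'$ there. The shift changes $W_{st}$ by at most $2R'\ell_{st}$. We have
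$$\mathbb W^{PP'}_{st}=\sum_j\tfrac12(W^P_{s,j-1}+W^P_{sj})\theta_j^{P'}=\sum_i\theta_i^P\,\tfrac12(W^{P'}_{i-1,t}+W^{P'}_{it}).$$
So each of the two terms mixing $\theta^0$ with the shift is at most $2R'K\ell_{st}^{7/5}$. The term quadratic in the shift is at most $(2R'\ell_{st})^2$. Thus $\theta$ is $(K+2R')$-regular on $\Lambda$, which gives the first claim.

Now fix sites $y,z$ and consider their generators at $\theta^0$. Moments of Gaussian polynomials of degree at most two are comparable. Hence $\|W_{st}\|_{L^q}\le C_q\ell_{st}^{1/2}$ and $\|\mathbb W_{st}\|_{L^q}\le C_q\ell_{st}$.

Let $Y_n$ be the maximum of $|W|$ and $|\mathbb W|^{1/2}$ over these generators and all dyadic intervals of length $2^n$ in $(0,m]$. Then $\|Y_n\|_{L^q}\le C_q(2^n/m)^{1/2-1/q}$. Taking $q>10$ shows that
$$k_{yz}=2\sum_n(2^n/m)^{-2/5}Y_n$$
has all moments bounded uniformly in $m$. Every interval is a disjoint union of dyadic intervals, at most two of each length. By (6), $\theta^0$ is therefore $k_{yz}$-regular on $\{y,z\}$. For $q\ge10a$ it follows that
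$$(K_x^0)^q\le1+\sum_{y,z}k_{yz}^q(1+d(x,y))^{-a}(1+d(x,z))^{-a}.$$
This proves the moment bound.

Take $q=p=20a$ and sum over $x$. The result is $N$ plus a weighted sum of the $k_{yz}^p$, with symmetric weights whose row sums are bounded. Disjoint pairs of sites give independent terms, so the mean and variance are $O(N)$. By Chebyshev's inequality, $\sum_x(K_x^0)^p\le CN$ with probability at least $1-C/N$. Finally, Jensen's inequality and bounding the maximum in $K_x^p$ by a sum give
$$\sum_xJ_x^4\le C\sum_xK_x^p\le C\sum_x\big((K_x^0)^p+R_x^p\big).\qquad∎$$

### B.3 Quasi-local estimates

Define
$$\|A\|_x=\inf\Big\{\sum_{r\ge0}(1+r)^a\|A_r\|:\ A=\sum_rA_r,\ A_r\text{ supported in }B(x,r)\Big\}.$$
This norm dominates $\|A\|$, is submultiplicative, and is invariant under adjoints. Let $\alpha_{st}^{x,r}$ be the evolution with all angles outside $B(x,r)$ set to zero. It is conjugation by a unitary supported in $B(x,r+1)$.

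**Lemma 6.** *Let $\alpha$ be any $\alpha_{st}$ or its inverse, and let $\alpha^{x,r}$ be the corresponding truncation. Then*
$$\|(\alpha-\alpha^{x,r})A\|_x\le e^{C(K_x^5+b)-r/3}\|A\|\quad\text{for $A$ supported in }B(x,b). \tag{10}$$
*For every $A$,*
$$\|\alpha A\|_x\le CK_x^{5a}\|A\|_x,\qquad \|[A,\tilde H]\|+|\langle A(\tilde H-f)\rangle|\le CJ_x\|A\|_x. \tag{11}$$
*If $J_x\le J$ and $Q$ is a Pauli string in $B(x,b)$, then*
$$
\Big\|Q(t)-Q(s)-\sum_PW^P_{st}(\theta^0)\,(\mathcal D_PQ)(s)\Big\|_x\le C_{J,b}\,\ell_{st}^{3/4},\qquad \|Q(t)-Q(s)\|_x\le C_{J,b}\,\ell_{st}^{2/5}. \tag{12}
$$

*Proof.* The truncations at radii $r$ and $r+1$ are both $K_x(2+r)^{1/5}$-regular. For $r\ge b$ and $y\in B(x,b)$, Lemma 4 bounds their difference on $\sigma_y$ by
$$\kappa=\exp\big(CK_x^{5/2}\sqrt{2+r}\big)\,2^{b-r}.$$
Their difference on $A$ has norm $\|[V,A]\|$, where $V$ is the relative unitary. As in [17], average $V$ over Pauli conjugations on $B(x,b)$. This changes $V$ by at most $|B(x,b)|\kappa$, and the result commutes with $A$. Using $CK_x^{5/2}\sqrt{2+r}\le C'K_x^5+r/10$, we get
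$$\|(\alpha^{x,r+1}-\alpha^{x,r})A\|\le2|B(x,b)|\kappa\|A\|\le e^{C(K_x^5+b)-r/2}\|A\|.$$
The final bound is trivial for $r<b$. The difference is supported in $B(x,b+r+2)$, so summing over radii proves (10).

Taking $r=\lceil3C(K_x^5+b)\rceil$ in (10) gives $\|\alpha A\|_x\le CK_x^{5a}(1+b)^a\|A\|$. Applying this to each piece of a decomposition proves the first part of (11).

Commutators and covariances in $|0\rangle$ vanish for disjoint supports. If $B(x,r)$ meets $B(y,r')$, then $1+d(x,y)\le(1+r)(1+r')$. Consequently
$$\|[A,A']\|,\ |\langle AA'\rangle-\langle A\rangle\langle A'\rangle|\ \le\ \frac{2\|A\|_x\|A'\|_y}{(1+d(x,y))^a}. \tag{13}$$
Take $A'=\alpha_{0m}H'_y$ and sum over $y$ to finish (11).

For (12), first use $W(\theta)$ in place of $W(\theta^0)$, and truncate at a radius $r\ge b+1$. Lemma 4(ii) and (10) bound the remainder by $C_{J,b}\big[(1+r)^{a+2/5}\ell_{st}^{4/5}+e^{-r/3}\big]$. With $r=b+1+\lceil3\log(1/\ell_{st})\rceil$, this is $O(\ell_{st}^{3/4})$. The bound on $J_x$ also bounds $R_y$ on $B(x,b+1)$, so changing to $W(\theta^0)$ costs $O(\ell_{st})$. The second inequality follows from the first, the regularity of $\theta^0$, and (11). ∎

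## Appendix C. Nondegeneracy from Roughness

In proving Theorem 2 we may assume that $N$ exceeds any required constant, since otherwise its probability bound is vacuous for large $C$. Each ball of constant radius used below is then strictly smaller than the next one.

Fix $r\ge2$ and $\Lambda=B(x,r)$. Let $\mathcal O$ be the set of Pauli strings, up to sign, reached from $X_x$ by nonzero moves $Q\mapsto\mathcal D_PQ$, where $P$ is a generator with site in $\Lambda$. These moves are reversible, because $\mathcal D_P^2Q=-Q$. The next lemma is a case of the classification of Bremner et al. [18], and we include a proof.

**Lemma 7.** *$\mathcal O$ contains every generator with site in $\Lambda$ and every odd-weight string supported in $\Lambda$.*

*Proof.* The anticommutation graph of these generators is connected. Indeed, the four at each site are connected, and $X_yZ_{\partial y}$ anticommutes with $X_z$ for $z\in\partial y$. For anticommuting $P,P'$ we have $\mathcal D_P\mathcal D_{P'}P=P'$. So $\mathcal O$ contains all these generators, and its span is the Lie algebra that they generate.

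Let $\mathcal F$ be the family of subsets of $\Lambda$ that are supports of strings in $\mathcal O$. Brackets with single-qubit Paulis show that every string with support in $\mathcal F$ lies in $\mathcal O$. Write $+$ for symmetric difference. If $S,T\in\mathcal F$ and $u\in S\cap T$, then $S+T+\{u\}\in\mathcal F$. To see this, bracket two strings that agree on $S\cap T$ except at $u$.

Suppose $u,v\in T\in\mathcal F$, and $S\in\mathcal F$ contains $u$ but not $v$. Applying the rule at $u$ and then at $v$ gives $S+\{u,v\}\in\mathcal F$. Thus the transposition of $u$ and $v$ preserves $\mathcal F$. The sets $B(y,1)$ with $y\in B(x,r-1)$ lie in $\mathcal F$ and cover the edges of a spanning tree of $\Lambda$. Hence all permutations of $\Lambda$ preserve $\mathcal F$.

Take $T=B(x,1)$, distinct $u,w\in T$, and $v\in\Lambda\setminus T$. The rule applied to $T$ and $T+\{u,v\}$ at $w$ gives $\{u,v,w\}$. So all triples lie in $\mathcal F$. A triple meeting $S$ in one point enlarges $S$ by two points. Starting from singletons, we obtain every odd subset. ∎

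Fix a set of $g$ generators, and let $W_{st}\in\mathbb R^g$ collect their increments at $\theta^0$. Let $0<\ell<1$ and $n=\lfloor\ell m\rfloor$. Call a block $(s,s+n]$ *$(\kappa,\zeta)$-flat* if some slab of width $\kappa\sqrt\ell$ in $\mathbb R^g$ contains $W_{st}$ for more than $\zeta n$ indices $t$ in the block.

**Lemma 8.** *If $\kappa\le1$ and $n\sqrt\kappa\ge8$, a block is $(\kappa,\zeta)$-flat with probability at most $C_g\zeta^{-g-1}\sqrt\kappa$.*

*Proof.* Choose $g+1$ independent uniform indices in the block. If the block is flat, their points lie in a common slab of the given width with probability at least $\zeta^{g+1}$. We bound the unconditional probability of this event.

Two of the indices are closer than $n\sqrt\kappa$ with probability at most $C_g\sqrt\kappa$. Otherwise, order them and form the $g\times g$ matrix whose rows are the successive increments divided by $\sqrt\ell$. Each generator occurs once in every four steps. So the entries are independent centred Gaussians of variance at least $\tau\sqrt\kappa/8$.

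A common slab gives a unit vector whose image under this matrix has all coordinates at most $\kappa$ in absolute value. Some column is then within distance $g\kappa$ of the span of the others. Conditioning on the other columns bounds the probability of this by $C_g\kappa^{3/4}$. ∎

**Proposition 9.** *For all $J,b,\eta,\delta>0$ there are $c,r_*,L_0>0$ with the following property. For $L\ge L_0$ and each $x$, there is an event $\mathcal G_x$ of probability at least $1-\delta$, determined by $\theta^0$ on $B(x,r_*)$, on which this implication holds.*

*Let $\theta$ be any point with $J_x\le J$. Let $\Gamma$ be any real linear functional on Hermitian operators with $|\Gamma(A)|\le\|A\|_x$. If $|\Gamma(Q_*)|\ge\eta$ for some odd-weight string $Q_*$ in $B(x,b)$, then $|\Gamma(\hat P_{j,x})|\ge c$ for all but at most $\delta m$ indices $j$.*

*Proof.* *Step 1: at each time, some string has a large value.* Take $r\ge\max(b,2)$, and let $A_t=(\alpha^{x,r}_{0t})^{-1}Q_*$. By Lemma 7, $A_t$ is a real combination of strings in $\mathcal O$. Its coefficients are at most one in absolute value, since $\|A_t\|=1$. By (10) and (11),
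$$\|\alpha_{0t}A_t-Q_*\|_x=\big\|\alpha_{0t}\big((\alpha_{0t}^{x,r})^{-1}-\alpha_{0t}^{-1}\big)Q_*\big\|_x\le C_{J,b}\,e^{-r/3}.$$
Fix $r$ so that this is at most $\eta/2$, and let $n_*$ be a constant upper bound on $|\mathcal O|$. For every $t$, some $Q\in\mathcal O$ then satisfies $|\Gamma(Q(t))|\ge\eta_0:=\eta/(2n_*)$.

*Step 2: large values propagate along moves.* Put $r_*=r+2$ and consider the $g$ generators with sites in $B(x,r_*)$. All other generators commute with $\mathcal O$, and $g\le g_*$ for a constant $g_*$. Let $\zeta=\delta/(3n_*^2g_*)$.

Given $\eta_i>0$, we construct $\eta_{i+1}>0$ and an event of probability at least $1-\zeta$ on which
$$\#\big\{t:\ |\Gamma((\mathcal D_PQ)(t))|\ge\eta_i,\ \ |\Gamma(Q(t))|<\eta_{i+1}\big\}\le3\zeta m. \tag{14}$$
This is to hold for all admissible $\theta,\Gamma$, all $Q\in\mathcal O$, and all $P$ with site in $\Lambda$.

Take a small $\ell\le\zeta$ and set $\eta_{i+1}=\ell^{3/4}$. Split $(0,m]$ into blocks of length $n=\lfloor\ell m\rfloor$, leaving at most $\zeta m$ indices over. Suppose the block $(s,s+n]$ contains an index counted in (14). Let $v\in\mathbb R^g$ have entries $\Gamma((\mathcal D_{P'}Q)(s))$. By the second part of (12), $|v|\ge\eta_i-C\ell^{2/5}\ge\eta_i/2$ for small $\ell$. By the first part, every counted index $t$ in the block satisfies
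$$|\Gamma(Q(s))+v\cdot W_{st}|\le C\ell^{3/4}.$$
These points $W_{st}$ lie in a slab of width $\kappa\sqrt\ell$, where $\kappa=4C\ell^{1/4}/\eta_i$. A block that is not $(\kappa,\zeta)$-flat therefore contains at most $\zeta n$ counted indices.

By Lemma 8, for small $\ell$ and then large $L$, each block is flat with probability at most $\zeta^2$. By Markov's inequality, with probability at least $1-\zeta$, at most a fraction $\zeta$ of the blocks are flat. This proves (14). Flatness depends only on $\theta^0$, so the event is the same for all $\theta$ and $\Gamma$.

*Step 3: iteration.* Apply Step 2 for $i=0,\dots,n_*-1$, and let $\mathcal G_x$ be the intersection of the events. The union of all the sets in (14) has size at most $\delta m$. Take $t$ outside this union. The string from Step 1 is joined to every other string of $\mathcal O$ by fewer than $n_*$ moves. Hence $|\Gamma(Q(t))|\ge c:=\min_i\eta_i$ for all $Q\in\mathcal O$, and in particular for $Q=P_{t,x}$. ∎

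## Appendix D. Proofs of the Main Results

### D.1 Local stationarity

Let $\Gamma_H(A)=\langle\mathcal D_A\tilde H\rangle=-\operatorname{Im}\langle A\tilde H\rangle$ for Hermitian $A$. By (4) and (11),
$$|\Gamma_H(A)|\le CJ_x\|A\|_x,\qquad |\partial_{j,x}f|\le CJ_x^2. \tag{15}$$
Define
$$s_x(b)=\max_{\emptyset\ne S\subseteq B(x,b)}|\langle X_S\tilde H\rangle|.$$
Expansion in the computational basis gives
$$|\langle F(\tilde H-f)\rangle|\le2^{|B(x,b)|}\|F\|\,s_x(b)\quad\text{for $F$ supported in }B(x,b). \tag{16}$$

For nonempty $S\subseteq B(x,b)$, both $X_S|0\rangle$ and $\mathrm iX_S|0\rangle$ equal $Q|0\rangle$ for some odd-weight string $Q$ in $B(x,b+1)$. Indeed, replacing one $X$ by $Y$ supplies the factor $\mathrm i$, and a $Z$ outside $B(x,b)$ corrects the parity. On these two strings, $\Gamma_H$ gives the imaginary and real parts of $\langle X_S\tilde H\rangle$, up to sign.

Applying Proposition 9 to $\Gamma_H/(CJ)$ therefore yields the following, for fixed $J,b,\eta$ and a suitable constant $c$:
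$$\text{on }\mathcal G_x,\qquad J_x\le J\ \text{ and }\ s_x(b)\ge\eta\quad\Longrightarrow\quad x\text{ is active}. \tag{17}$$

### D.2 Proof of Theorem 2

We work on the event (9). In each of (a) and (c) we find at least $c_1N$ *candidate* sites, where $c_1$ depends only on $\varepsilon$ and $R$. By (9), we can choose $J$ so that at most $c_1N/4$ sites have $J_x>J$.

We use Proposition 9 three times, with $\delta_1=\min(\delta,c_1/24)$ in place of $\delta$, and with parameters independent of $H,M,\theta$. The events $\mathcal G_x$ have finite-range dependence. By Chebyshev's inequality, with probability at least $1-C/N$ each of the three families fails at no more than $2\delta_1N$ sites.

Thus at least $c_0N:=c_1N/2$ candidates have $J_x\le J$ and satisfy all three events. We call these candidates *good*.

**Part (a).** Write $\operatorname{Var}_\theta(H)=\sum_xv_x$, with $v_x=\langle(\alpha_{0m}H'_x)(\tilde H-f)\rangle$. By (11) and (9), $\sum_x|v_x|^2\le C_RN$. If the variance is at least $\varepsilon N$, the Cauchy–Schwarz inequality gives at least $\varepsilon^2N/(4C_R)$ sites with $|v_x|\ge\varepsilon/2$. These are the candidates.

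At a good candidate, (10) and (11) give a constant $b$ such that replacing $\alpha_{0m}H'_x$ by $\alpha^{x,b-1}_{0m}H'_x$ changes $v_x$ by at most $\varepsilon/4$. Taking $b>r_H$, we see from (16) that $s_x(b)$ is at least a positive constant. By (17), $x$ is active.

**Part (b).** Fix $j$, and let $A=\sum_x\operatorname{sgn}(\partial_{j,x}f)\hat P_{j,x}$. By (13), (11) and (9), its variance in $|0\rangle$ is at most $C\sum_xJ_x^2\le C_RN$. Hence
$$\sum_x|\partial_{j,x}f|=-\operatorname{Im}\big\langle(A-\langle A\rangle)(\tilde H-f)\big\rangle\le\sqrt{C_RN\operatorname{Var}_\theta(H)}.$$
Averaging over $j$ gives the first bound. The second follows from (15) and (9).

**Part (c).** *Step 1: many local operations lower the energy.* Let $k_0=2(r_H+1)$ and $\beta>0$. Starting with the set $V'$ of all sites, repeat the following until $V'$ is empty. Pick $x\in V'$ and the least $i\ge0$ such that
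$$|B(x,(i+1)k_0)\cap V'|\le(1+\beta)|B(x,ik_0)\cap V'|.$$
Call $B(x,ik_0)\cap V'$ a cell with centre $x$, and call the rest of the larger set its shell. Remove both from $V'$.

Polynomial growth bounds $ik_0$ by a constant $b_0(\beta)$. Different cells are more than $k_0$ apart, and the shells contain at most $\beta N$ sites in total. So each ball $B(y,r_H+1)$ meets at most one cell, and all but $C\beta N$ of these balls lie inside a cell.

Let $|\psi\rangle=V_m\cdots V_1|0\rangle$, and fix a ground state of $H'$. For each cell, consider the channel that replaces the state of that cell by the marginal of the ground state. Apply each channel separately to $\psi$. The resulting energy changes sum to at most $E_0-f+4C\beta N$. For small $\beta$ this is at most $-\varepsilon N/2$. Each change is bounded in absolute value by a constant, so at least $c_1N$ of them are at most $-\varepsilon/4$. The centres of these cells are the candidates.

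Such a channel has at most $4^{|B(x,b_0)|}$ Kraus operators $F$, and its energy change is $\sum_F\langle\psi|F^\dagger(H'-f)F|\psi\rangle$. Put $e(A)=\langle A^\dagger(\tilde H-f)A\rangle$. For a constant $\varepsilon_1>0$, some $F$ supported in $B(x,b_0)$ thus satisfies
$$\|F\|\le1,\qquad e(\alpha_{0m}F)\le-\varepsilon_1.$$

*Step 2: a candidate direction of negative curvature.* Fix a good candidate $x$. By (11),
$$|\langle A^\dagger(\tilde H-f)A'\rangle|=|\langle A^\dagger[\tilde H,A']\rangle+\langle A^\dagger A'(\tilde H-f)\rangle|\le CJ\|A\|_x\|A'\|_x.$$
By (10), there is a constant $b>b_0$ such that $F'=\alpha_{0m}^{x,b-1}F$ has $e(F')\le-\varepsilon_1/2$.

Let $\chi$ be the component of $F'|0\rangle$ orthogonal to $|0\rangle$. By Section D.1, $\chi=A|0\rangle$ for a real combination $A$ of odd-weight strings in $B(x,b+1)$. Both $\|A\|_x$ and the sum of the absolute values of its coefficients are at most a constant $C_b$. Also $e(A)=e(F')+O(s_x(b))$.

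Let $q(A,A')=\langle\mathcal D_A\mathcal D_{A'}\tilde H\rangle$. By (11), $|q(A,A')|\le CJ\|A\|_x\|A'\|_x$. Expanding the commutators and using (16) gives
$$q(A,A)=\tfrac12e(A)-\tfrac12\operatorname{Re}\langle A^2(\tilde H-f)\rangle\le-\frac{\varepsilon_1}4+C's_x(b+1). \tag{18}$$

*Step 3: any large set of parameters approximates this direction.* Choose a constant $\eta'>0$ such that $\|A'-A\|_x\le\eta'$ implies $|q(A',A')-q(A,A)|\le\varepsilon_1/16$. Let $c'$ be the constant of Proposition 9 for the parameters $(J,b+1,\eta'/C_b,\delta_1)$, and put $C_2=C_b/(c'\delta)$. For a set $I$ of at least $2\delta m$ indices, define
$$\mathcal K=\Big\{A_u=\sum_{j\in I}u_j\hat P_{j,x}:\ \|u\|_\infty\le C_2/m\Big\}.$$
We claim that some $A_u\in\mathcal K$ has $\|A_u-A\|_x\le\eta'$. Otherwise the Hahn–Banach theorem gives a functional $\Gamma$ of norm at most one with
$$\Gamma(A)>\eta'+\frac{C_2}m\sum_{j\in I}|\Gamma(\hat P_{j,x})|.$$
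Some string $Q_*$ in the expansion of $A$ then has $|\Gamma(Q_*)|\ge\eta'/C_b$. By Proposition 9, at least $\delta m$ terms of the sum are at least $c'$. Thus $\Gamma(A)>C_b\ge\|A\|_x$, a contradiction.

*Step 4: comparison with the Hessian.* By the Jacobi identity,
$$q(A_1,A_2)-q(A_2,A_1)=\Gamma_H(\mathcal D_{A_1}A_2).$$
Use (4) and $\|u\|_1\le C_2$. Then truncate both evolved generators at radius $r$, and apply (10), (15) and (16). This gives
$$
\big|u^{\mathsf T}\nabla^2f\,u-q(A_u,A_u)\big|\le C_2^2\max_{i,j}\big|\Gamma_H(\mathcal D_{\hat P_{i,x}}\hat P_{j,x})\big|\le C_2^2\big(C_Je^{-r/3}+C_rs_x(r+1)\big).
$$
Choose $r\ge b$ with $C_2^2C_Je^{-r/3}\le\varepsilon_1/16$. Then choose $\eta''>0$ with $(C'+C_2^2C_r)\eta''\le\varepsilon_1/16$.

If $s_x(r+1)\ge\eta''$, then $x$ is active by (17). Otherwise (18) and the estimates above give $u^{\mathsf T}\nabla^2f\,u\le-\varepsilon_1/16$. Since $\|u\|_2^2\le C_2^2/m$, the Hessian restricted to $I$ has an eigenvalue at most $-\varepsilon_1L/(8C_2^2)$. This holds for every admissible $I$, so $x$ is unstable.

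Taking $c$ to be the least of the constants obtained completes the proof. ∎

### D.3 The upper bound in Theorem 1, and Corollary 3

Suppose that a random point $\theta$, arbitrarily dependent on $\theta^0$, has all moments of $R_x(\theta)$ bounded uniformly in $x,N,L$. For $q\ge5a$, bound the maximum in $K_x^q$ by a sum and use Lemma 5. This shows that $K_x$ has uniformly bounded moments. By Minkowski's inequality, so does $J_x$.

Taking $\theta=\theta^0$ and using (15) proves the upper bound in Theorem 1.

For the update (3), inequality (15) gives
$$R_x(\theta^{t+1})\le R_x(\theta^t)+\eta\Big(CJ_x(\theta^t)^2+\big(\textstyle\sum_j(\xi_t)_{j,x}^2\big)^{1/2}\Big).$$
The noise term has bounded moments because $m\gamma^2=2\tau$. By induction, all moments of $R_x(\theta^t)$ are bounded uniformly in $x,N,L$ for $t\le T$. Markov's inequality, applied to $\sum_{t\le T}\sum_xR_x(\theta^t)^p$, gives a constant $R$ such that all these iterates lie in $\mathcal R(R)$ with probability at least $1-\delta$.

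Now apply Theorem 2. An active qubit has at least $\delta m$ unfrozen parameters whose derivatives have size at least $c$. So $c_0N$ active qubits give $\|\mathbf m_t\odot\nabla f\|_2^2\ge2c_0\delta c^2NL$. A single unstable qubit gives the required negative eigenvalue among the unfrozen parameters. Both statements of Corollary 3 follow after decreasing $c$. ∎
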